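# Joint stick-breaking for vectors of Poisson–Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent Poisson–Dirichlet priors can be built by coupling stick-breaking weights, or by linking σ-stable completely random measures through a Lévy copula. We ask when the second construction is an instance of the first, that is, when the atoms can be listed in one order that is size-biased for every coordinate. For σ ∈ (0,1) and homogeneous Lévy copulas under which all atoms are shared, this happens if and only if the Lévy measure is generated by a random vector with gamma coordinates of shape 1−σ. For the Lévy–Clayton copula with parameter λ, a common order exists in dimension two if and only if λσ ≥ 1−σ, and in all dimensions if and only if λσ ≥ 1. Between these thresholds it exists up to a finite dimension, whose logarithm we determine, up to constants depending on σ, to be $(1-\lambda\sigma)^{-1/2}$.

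*AMS subject classifications:* 60G57, 62H05, 62F15, 60G52

*Keywords:* Bayesian nonparametric statistics; Completely random measures; Lévy copula; Poisson–Dirichlet process; Size-biased permutation; Stick-breaking

## 1. Introduction

The two-parameter Poisson–Dirichlet process PD(σ,θ), with $\sigma\in(0,1)$ and $\theta>-\sigma$, owes much of its success in Bayesian nonparametrics to having two equivalent descriptions. The first assigns to independent and identically distributed atoms the weights

$$w_n=V_n\prod_{j<n}(1-V_j),\qquad n\ge1, \tag{1}$$

where the $V_n$ are independent and $V_n$ is beta with parameters $(1-\sigma,\theta+n\sigma)$. We denote the law of $(w_n)_{n\ge1}$ by GEM(σ,θ). The second normalizes a σ-stable completely random measure (CRM) after a change of measure. One passes from the second to the first by listing the atoms in size-biased order. See [16,17].

For data from several groups, the two descriptions have led to separate lines of work. Following [12], one may keep a single list of atoms and couple the variables $V_n$ across groups, as in [2]. Alternatively, Leisen and Lijoi [11] link two σ-stable CRMs by a Lévy copula. They concentrate on the Lévy–Clayton copula with parameter $\lambda=1/\sigma$, a value chosen because it makes their integrals explicit. Their construction was carried to higher dimensions in [19] and embedded in the class of compound random measures in [9,18].

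Our aim is to decide when a Lévy copula prior is also a stick-breaking prior. Each coordinate has a representation (1), but in an order of its own, and the question is whether the orders can be made to coincide. When they can, truncation to the same first $N$ atoms leaves in every group the usual product of beta variables as residual mass.

We answer the question for homogeneous Lévy copulas with all atoms shared. A common order exists if and only if the Lévy measure is generated by a vector with gamma coordinates of shape $1-\sigma$. If it is not, every coupling of GEM weights with discount σ on a common list of atoms is singular with respect to the copula prior. For the Lévy–Clayton copula, the largest dimension $D$ in which a common order exists satisfies

$$D=1\ \text{ if }\lambda\sigma<1-\sigma,\qquad \log D\asymp\frac1{\sqrt{1-\lambda\sigma}}\ \text{ if }1-\sigma\le\lambda\sigma<1,\qquad D=\infty\ \text{ if }\lambda\sigma\ge1,$$

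with constants depending on σ. Thus the value $\lambda=1/\sigma$ of [11] is exactly the smallest one that works for any number of groups.

To our knowledge the question has not been raised before. Size-biased representations of a single random measure are studied in [6,8,16], among others. The sufficiency of our criterion rests on the exponential clocks of [16], in the series form displayed in [10]. The joint series in [9,18] are not required to be size-biased for the coordinates. Different vectors can generate the same homogeneous measure, a fact studied for D-norms and zonoids in [1,14], and our criterion asks for a generator with prescribed marginals. The two elementary constructions in Section 4 use the link between monotonicity and simplex distributions exploited in [13]. The main contributions here are the necessity of the criterion, the two thresholds and the matching bounds on $\log D$.

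Section 2 fixes the setting, Section 3 proves the characterization and Section 4 treats the Lévy–Clayton copula. The bounds on $\log D$ are proved in the two appendices.

## 2. Stable vectors and joint stick-breaking

Let α be a non-atomic probability measure on a Polish space $\mathbb X$, and fix $\sigma\in(0,1)$ and $d\ge2$. Let ν be a measure on $(0,\infty)^d$ such that, for all $t>0$, all $i$ and all Borel sets $A$,

$$\nu\{y:y_i>t\}=\frac{t^{-\sigma}}{\Gamma(1-\sigma)},\qquad \nu(tA)=t^{-\sigma}\nu(A). \tag{2}$$

The first condition prescribes σ-stable marginals. The second says that the Lévy copula is homogeneous; see [4] for Lévy copulas. Given a Poisson process $\{(J_n,\xi_n)\}$ with intensity $\nu\otimes\alpha$, put

$$\tilde\mu_i=\sum_nJ_{n,i}\delta_{\xi_n},\qquad T_i=\tilde\mu_i(\mathbb X),\qquad \tilde p_i=\tilde\mu_i/T_i .$$

We write $\mathbb P_\nu$ for the law of $(\tilde p_1,\dots,\tilde p_d)$.

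We use the following result of [16]; see also [17]. The weights of $\tilde p_i$, taken in size-biased order, are GEM(σ,0). After a change of measure with density proportional to $T_i^{-\theta}$ they are GEM(σ,θ). In particular, GEM(σ,θ) is absolutely continuous with respect to GEM(σ,0).

**Definition.** A *joint stick-breaking vector* with parameters $\theta_1,\dots,\theta_d>-\sigma$ is a vector

$$\tilde q_i=\sum_{n\ge1}w_{n,i}\delta_{\xi_n},\qquad i=1,\dots,d,$$

where the $\xi_n$ are i.i.d. from α and independent of the weights, and $(w_{n,i})_{n\ge1}$ is GEM$(\sigma,\theta_i)$ for each $i$.

The $d$ sequences of weights may be coupled in any way. In particular, the vectors $(V_{n,1},\dots,V_{n,d})$ need not be independent over $n$.

A random vector $Y$ in $(0,\infty)^d$ *generates* the measure $\nu_Y$ defined by

$$\int\phi\,\mathrm d\nu_Y=\int_0^\infty\mathbb E\,\phi(v^{-1/\sigma}Y)\,\mathrm dv. \tag{3}$$

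For $r>0$, let $\mathscr H_r$ be the class of measurable $H\ge0$ on $(0,\infty)^d$ with $H(ty)=t^rH(y)$ for all $t>0$. We write Ga$(r)$ for the gamma law with shape $r$ and unit scale.

**Lemma 1.** *One has $\nu_Y=\nu_{Y'}$ if and only if $\mathbb EH(Y)=\mathbb EH(Y')$ for all $H\in\mathscr H_\sigma$. If $G$ has* Ga$(1-\sigma)$ *coordinates, then $\nu_G$ satisfies (2) and*

$$\mathbb E\big[G_1^{\sigma+s}G_2^{-s}\big]<\infty,\qquad 0<s<1-\sigma. \tag{4}$$

**Proof.** By (3), $\nu_Y\{H>1\}=\mathbb EH(Y)$ for $H\in\mathscr H_\sigma$. Conversely, $y\mapsto\int_0^\infty\phi(v^{-1/\sigma}y)\,\mathrm dv$ belongs to $\mathscr H_\sigma$ for each measurable $\phi\ge0$. This proves the equivalence. Condition (2) follows from $\mathbb EG_i^\sigma=1/\Gamma(1-\sigma)$. Finally, (4) follows from Hölder's inequality, since $G_i$ has finite moments of all orders greater than $\sigma-1$. □

## 3. A characterization

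**Theorem 2.** *Let ν satisfy (2). The following are equivalent.*

(a) *$\mathbb P_\nu$ is the law of a joint stick-breaking vector with $\theta_1=\dots=\theta_d=0$.*

(b) *For each $\theta>-\sigma$, some joint stick-breaking vector with $\theta_1=\dots=\theta_d=\theta$ has a law equivalent to $\mathbb P_\nu$.*

(c) *Some joint stick-breaking vector, with some parameters $\theta_1,\dots,\theta_d$, has a law that is not singular with respect to $\mathbb P_\nu$.*

(d) *$\nu=\nu_G$ for a random vector $G$ with* Ga$(1-\sigma)$ *coordinates.*

**Proof.** Each of (a) and (b) implies (c).

*(d) implies (a) and (b).* Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process and let $G^{(1)},G^{(2)},\dots$ be i.i.d. copies of $G$, independent of it. Set

$$\tau_n=\Gamma_n^{1/\sigma},\qquad J_n=G^{(n)}/\tau_n. \tag{5}$$

By (3), $\{J_n\}$ is a Poisson process with intensity ν. For each $i$, the points $(\tau_n,J_{n,i})$ form a Poisson process with intensity

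$$\sigma t^{\sigma-1}\,\mathrm dt\;\frac{t^{1-\sigma}y^{-\sigma}\mathrm e^{-ty}}{\Gamma(1-\sigma)}\,\mathrm dy=y\mathrm e^{-ty}\,\mathrm dt\;\frac{\sigma y^{-1-\sigma}}{\Gamma(1-\sigma)}\,\mathrm dy .$$

Hence, given the set of jumps of the $i$-th coordinate, their clocks τ are independent exponentials with rates equal to the jumps. The order of the clocks is therefore size-biased for every $i$, which gives (a).

Under the same conditioning, the first clock $\tau_1$ is exponential with rate $T_i$ and is independent of the order. So

$$\mathbb E\big[\tau_1^\theta\mid (J_{n,i})_{n\ge1}\big]=\Gamma(1+\theta)\,T_i^{-\theta}$$

for every $i$. Changing the measure by the positive density $\tau_1^\theta/\Gamma(1+\theta/\sigma)$ thus makes every coordinate GEM(σ,θ), which gives (b).

*(c) implies (d).* The argument is pathwise. For a discrete probability measure $q$, define $c(q)$ by

$$c(q)^{-\sigma}=\Gamma(1-\sigma)\lim_{t\downarrow0}t^\sigma\,\#\{x:q\{x\}>t\}$$

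whenever the limit exists in $(0,\infty)$. The strong law for Poisson processes gives $c(\tilde p_i)=T_i$ almost surely.

By homogeneity, the number of $n$ such that $u^{1/\sigma}J_n$ lies in a given upper orthant is a homogeneous Poisson process in $u$. Apply the strong law to the orthants with positive rational corners. It follows that $\mathbb P_\nu$-almost every vector $(q_1,\dots,q_d)$ has the property that, with $J(x)=(c(q_i)q_i\{x\})_{i\le d}$,

$$\frac1u\sum_x\phi\big(u^{1/\sigma}J(x)\big)\longrightarrow\int\phi\,\mathrm d\nu\qquad(u\to\infty) \tag{6}$$

for all continuous φ with compact support in $(0,\infty)^d$.

Now let $(\tilde q_1,\dots,\tilde q_d)$ be as in (c), and put

$$Y_n=n^{1/\sigma}\big(c(\tilde q_i)w_{n,i}\big)_{i\le d}.$$

For each $i$, the empirical law of $Y_{1,i},\dots,Y_{N,i}$ converges weakly to Ga$(1-\sigma)$ almost surely. Indeed, for $\theta_i=0$ the one-dimensional version of (5) represents $Y_{n,i}$ as $G^{(n)}(n/\Gamma_n)^{1/\sigma}$, and $\Gamma_n/n\to1$. The general case follows by absolute continuity.

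By (c), we may fix a realization for which these $d$ limits hold, the $\xi_n$ are distinct and (6) is true. Consider the logarithmic averages

$$Q_N=\Big(\sum_{n\le N}\frac1n\Big)^{-1}\sum_{n\le N}\frac1n\,\delta_{Y_n}.$$

By partial summation, their marginals also converge to Ga$(1-\sigma)$. So $(Q_N)$ is tight on $(0,\infty)^d$, and a subsequence converges to the law of a vector $G$ with Ga$(1-\sigma)$ coordinates.

Take $\phi\ge0$ as in (6) and $R>1$. The function $F_R(y)=\int_{1/R}^R\phi(v^{-1/\sigma}y)\,\mathrm dv$ is bounded and continuous. Substituting $u=n/v$ and using (6),

$$\begin{aligned}\sum_{n\le N}\frac{F_R(Y_n)}n&=\sum_{n\le N}\int_{n/R}^{nR}\phi\big(u^{1/\sigma}J(\xi_n)\big)\frac{\mathrm du}{u^2}\\&\le\int_{1/R}^{NR}\sum_{n\ge1}\phi\big(u^{1/\sigma}J(\xi_n)\big)\frac{\mathrm du}{u^2}=\Big(\int\phi\,\mathrm d\nu+o(1)\Big)\log N.\end{aligned}$$

Hence $\mathbb EF_R(G)\le\int\phi\,\mathrm d\nu$, and letting $R\to\infty$ yields $\nu_G\le\nu$. The two measures give the same finite mass to each set $\{y_1>t\}$, so they are equal. □

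The last implication used only that each sequence of weights has a law absolutely continuous with respect to GEM(σ,0). Size-biased permutation preserves absolute continuity. Therefore, if (d) fails, no vector whose law is absolutely continuous with respect to $\mathbb P_\nu$ has a common size-biased order.

This negative conclusion covers every integrable reweighting by the total masses, such as the weight $(T_1T_2)^{-\theta}$ in the calculations of [11]. The positive statement (b) concerns the change of measure by $\tau_1^\theta$, and we make no positive claim about other reweightings.

**Example 1.** The compound random measure of [9] with σ-stable marginals and independent Ga$(r)$ scores has $\nu=\nu_{cY}$, where the $Y_i$ are i.i.d. Ga$(r)$ and $c$ is a constant. In every dimension $d\ge2$, it has a common size-biased order if and only if $r\ge1-\sigma$.

Indeed, $\mathbb E[Y_1^{\sigma+r}Y_2^{-r}]=\infty$, so Lemma 1 excludes $r<1-\sigma$. For $r\ge1-\sigma$ take $G=BY$, with $B$ an independent beta variable with parameters $(1-\sigma,r-1+\sigma)$, and $B=1$ in the case of equality.

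## 4. Lévy–Clayton copula

In Example 1 the number of groups plays no role. This is not so for the copula $C_\lambda(x)=(\sum_ix_i^{-\lambda})^{-1/\lambda}$, $\lambda>0$, whose Lévy measure is determined by

$$\nu\{y':y_i'>y_i\text{ for all }i\}=\frac1{\Gamma(1-\sigma)}\Big(\sum_{i=1}^dy_i^{\lambda\sigma}\Big)^{-1/\lambda}. \tag{7}$$

Let $D(\sigma,\lambda)$ be the supremum of the dimensions $d\ge2$ in which (7) satisfies the conditions of Theorem 2, and set $D(\sigma,\lambda)=1$ if there is none. Marginals of (7) have the same form, so the conditions hold for all $2\le d\le D(\sigma,\lambda)$.

**Theorem 3.** *Let $\sigma\in(0,1)$ and $\lambda>0$.*

(i) *$D(\sigma,\lambda)\ge2$ if and only if $\lambda\sigma\ge1-\sigma$.*

(ii) *$D(\sigma,\lambda)=\infty$ if and only if $\lambda\sigma\ge1$.*

(iii) *There are constants $0<c_\sigma\le C_\sigma<\infty$, depending only on σ, such that for $1-\sigma\le\lambda\sigma<1$*

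$$\frac{c_\sigma}{\sqrt{1-\lambda\sigma}}\le\log D(\sigma,\lambda)\le\frac{C_\sigma}{\sqrt{1-\lambda\sigma}}.$$

We first restate condition (d). Throughout the rest of the paper,

$$a=\lambda\sigma,\qquad p=\frac1a,\qquad\kappa=\frac1\lambda=p\sigma,\qquad\beta=1-p(1-\sigma),\qquad f(x)=x^{-\beta}\mathrm e^{-x^p}.$$

The $a$-th power of a Ga$(1-\sigma)$ variable has density proportional to $f$. We let $W=(W_1,\dots,W_d)$ have i.i.d. standard exponential coordinates, and write $|x|=\sum_ix_i$.

Call a finite measure $m$ on $(0,\infty)^d$ *balanced* if there is $c\in(0,\infty)$ such that

$$\int H\,\mathrm dm=c\,\mathbb EH(W)\qquad\text{for all }H\in\mathscr H_\kappa .$$

Let $\mathscr C_d$ be the set of functions $g$ for which some balanced measure has all its $d$ marginals equal to $g(x)\,\mathrm dx$. This set is closed under sums and positive multiples. It is also closed under scale mixtures that have finite mass and finite κ-th moment.

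**Lemma 4.** *The measure (7) satisfies (d) if and only if $f\in\mathscr C_d$.*

**Proof.** One has $\mathbb E\min_i(W_i^p/y_i)^\sigma=\Gamma(1+\kappa)(\sum_iy_i^a)^{-\kappa}$. So (7) is generated by a constant multiple of $(W_1^p,\dots,W_d^p)$. By Lemma 1, a vector $G$ with Ga$(1-\sigma)$ coordinates generates a multiple of ν if and only if the law of $(G_1^a,\dots,G_d^a)$ is balanced. That multiple is ν itself, because both measures satisfy (2). □

**Proof of Theorem 3.** (i) For $H(y)=y_1^{\sigma+a}y_2^{-a}$ one has $\mathbb EH(W_1^p,W_2^p)=\infty$. By Lemma 1, condition (d) fails when $a<1-\sigma$.

If $a\ge1-\sigma$, then $\beta\ge0$ and $f$ is decreasing. By Khintchine's theorem, $f$ is proportional to the density of $RU$, where $U$ is uniform on $(0,1)$ and independent of $R>0$. The law of $(RU,R(1-U))$ is balanced, since $(W_1,W_2)$ also has this form. Hence $f\in\mathscr C_2$.

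(ii) If $a\ge1$, then $p\le1$ and $\beta>0$, so $f$ is completely monotone. By Bernstein's theorem it is a scale mixture of the function $\mathrm e^{-x}$, which belongs to every $\mathscr C_d$. The converse follows from (i) and the upper bound in (iii).

(iii) The upper bound is proved in Appendix A and the lower bound in Appendix B. □

**Example 2.** Take $\lambda=1/\sigma$, as in [11,19]. Then $G=BW$, with $B$ an independent beta variable with parameters $(1-\sigma,\sigma)$, satisfies (d) in every dimension. By (5), the weights

$$w_{n,i}=\frac{B_nW_{n,i}\,\Gamma_n^{-1/\sigma}}{\sum_jB_jW_{j,i}\,\Gamma_j^{-1/\sigma}},\qquad n\ge1,\ i\ge1,$$

built from independent copies of $B$ and $W$, give a joint stick-breaking representation of the normalized stable vector for infinitely many groups at once.

Part (iii) says that, with $d$ groups, the transition takes place when $1-\lambda\sigma$ is of order $(\log d)^{-2}$. We do not determine the best constants, nor the exact value of $D(\sigma,\lambda)$ in this range.

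## Appendix A. The upper bound in Theorem 3

In both appendices, $C$ denotes a finite constant that depends only on σ and may change from line to line. Here $1-\sigma\le a<1$, so that $\sigma\le\kappa\le\sigma/(1-\sigma)$. Put

$$s_j=\frac{\Gamma(1+\kappa)\,\Gamma(1+aj)}{\Gamma(1+\kappa+j)},\qquad j=0,1,\dots$$

Since $\Gamma(1+aj)\le j!$ and $\Gamma(1+\kappa+j)\ge\Gamma(1+\kappa)\,j!$, we have $s_j\le1$. The first step is a moment estimate in the spirit of the finite de Finetti theorems of [5].

**Lemma 5.** *Suppose $f\in\mathscr C_d$ with $d\ge16$. For each $n\ge1$ there is a measure ρ on $(0,\infty)$, of mass at most one, such that*

$$\Big|\int z^j\rho(\mathrm dz)-s_j\Big|\le C\,3^nd^{-1/8},\qquad0\le j\le n.$$

**Proof.** Let $X$ have a balanced law with marginal densities proportional to $f$, and let $S$ be an independent Ga$(d+\kappa)$ variable. Put $Z=|X|/S$ and $W=X/Z$, and let $\mathbb Q$ have density $Z^\kappa/\mathbb EZ^\kappa$.

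Under $\mathbb Q$, the variable $S$ is Ga$(d)$ and independent of $X$, while $X/|X|$ is uniform on the simplex because the law of $X$ is balanced. Hence $W=SX/|X|$ has i.i.d. standard exponential coordinates under $\mathbb Q$. Moreover, $\mathbb E_{\mathbb Q}[Z^jW_i^{j+\kappa}]$ is proportional to $\mathbb EX_i^{j+\kappa}=\Gamma(1+aj)/\Gamma(1-\sigma)$. The case $j=0$ identifies the constant:

$$\mathbb E_{\mathbb Q}\big[Z^jW_i^{j+\kappa}\big]=\Gamma(1+\kappa)\Gamma(1+aj). \tag{A.1}$$

Let $M_j=d^{-1}\sum_iW_i^{j+\kappa}/\Gamma(1+\kappa+j)$. Under $\mathbb Q$ it has mean one and variance at most $4^{j+\kappa}/d$, and $\mathbb E_{\mathbb Q}[Z^jM_j]=s_j$. By Chebyshev's inequality, the event

$$A=\{|M_j-1|\le d^{-1/4}\text{ for }0\le j\le n\}$$

satisfies $\mathbb Q(A^c)\le C4^nd^{-1/2}$. Since $M_j\ge1/2$ on $A$,

$$\big|\mathbb E_{\mathbb Q}[Z^j(M_j-1);A]\big|\le2d^{-1/4}s_j .$$

By Hölder's inequality and (A.1),

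$$\begin{aligned}\mathbb E_{\mathbb Q}[Z^jW_i^{j+\kappa};A^c]&\le\big(\mathbb E_{\mathbb Q}[Z^{2j}W_i^{2j+\kappa}]\big)^{1/2}\big(\mathbb E_{\mathbb Q}W_i^{2\kappa}\big)^{1/4}\,\mathbb Q(A^c)^{1/4}\\&\le C\,2^jj!\;\mathbb Q(A^c)^{1/4}.\end{aligned}$$

So $\mathbb E_{\mathbb Q}[Z^jM_j;A^c]\le C3^nd^{-1/8}$. Take $\rho=\mathbb Q(Z\in\cdot\,,A)$. □

**Proof of the upper bound.** Suppose it fails. Then there is a sequence of pairs $(a,d)$ with $f\in\mathscr C_d$ and $\sqrt{1-a}\,\log d\to\infty$. We may assume that $a$ converges.

If its limit is less than one, Lemma 5 and Jensen's inequality give $s_1^j\le s_j$ for all $j$ at the limiting value of $a$. This is impossible, since $s_j^{1/j}\to0$ by Stirling's formula. Hence $\delta:=1-a\to0$ and $\kappa\to\sigma$. We shall contradict Lemma 5 by testing it on a non-negative polynomial of degree $o(\log d)$.

*Step 1: an integral representation.* Let $z_*=a^a\delta^\delta\ge1/2$. For a polynomial $P(z)=\sum_jb_jz^j$, set

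$$\mathcal L(P)=\frac{\delta^{-\kappa}}{\Gamma(1+\kappa)}\sum_jb_js_jz_*^{-j}.$$

Let $\mathcal H$ be the Hankel contour formed by the unit circle and the two sides of $(-\infty,-1]$. Combine the identity

$$\frac{\Gamma(1+aj)}{\Gamma(1+\kappa+j)}=\frac{B(1+aj,\kappa+\delta j)}{\Gamma(\kappa+\delta j)}$$

with Hankel's formula $1/\Gamma(r)=(2\pi\mathrm i)^{-1}\int_{\mathcal H}\mathrm e^ww^{-r}\,\mathrm dw$. Writing the variable of the beta integral as $1-\delta y$, we obtain

$$\mathcal L(P)=\int_0^{1/\delta}\frac{y^{\kappa-1}}{2\pi\mathrm i}\int_{\mathcal H}\mathrm e^ww^{-\kappa}P(z)\,\mathrm dw\,\mathrm dy,\qquad z=\Big(\frac{1-\delta y}a\Big)^a\Big(\frac yw\Big)^\delta. \tag{A.2}$$

Put $\chi(y)=y-1-\log y\ge0$. On the domain of integration,

$$|z|\le\mathrm e^{-\delta\chi(y)}\le1,\qquad|\operatorname{Im}z|\le\pi\delta .$$

For fixed $(y,w)$ we have $(1-z)/\delta\to\zeta:=\chi(y)+\log w$. This limit lies in the half-strip $\Sigma=\{\operatorname{Re}\zeta\ge0,\ |\operatorname{Im}\zeta|\le\pi\}$.

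*Step 2: the polynomial.* We use Chebyshev polynomials $\mathsf T_k$ to imitate $z^{1/\delta}$ with degree little more than $\delta^{-1/2}$, an idea that goes back to [15]. Choose even integers $M\to\infty$ so slowly that $M\delta\to0$ and $\sqrt{M/\delta}=o(\log d)$. Fix $\eta\in(0,1]$, put $k=\lfloor(M\delta)^{-1/2}\rfloor$ and $r=\lceil\eta\delta^{-1/2}\rceil$, and define

$$P(z)=\Big(\frac{1-z}\delta-\sigma\Big)^2\,\mathsf T_k(z)^M\,\Phi_r(z)^4,\qquad\Phi_r(z)=\frac{1-\mathsf T_r(z)}{r^2(1-z)}.$$

By Fejér's formula, $\Phi_r$ is a convex combination of $\mathsf T_0,\dots,\mathsf T_{r-1}$.

The polynomial $P$ is non-negative on the real line and has degree $n=O(\sqrt{M/\delta})=o(\log d)$. The absolute values of the coefficients of $\mathsf T_j$ sum to at most $3^j$, so $\sum_j|b_j|\le C\delta^{-2}3^n$. Since $\int P(z/z_*)\rho(\mathrm dz)\ge0$, Lemma 5 yields

$$\mathcal L(P)\ge-C\delta^{-2-\kappa}18^nd^{-1/8}\longrightarrow0. \tag{A.3}$$

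*Step 3: the limit of $\mathcal L(P)$.* In (A.2) write $z=\cos\vartheta$ with $0\le\operatorname{Re}\vartheta\le\pi$. Then

$$2\cosh(\operatorname{Im}\vartheta)=|z-1|+|z+1|\le2+2\pi\delta .$$

Hence $(\operatorname{Im}\vartheta)^2\le2\pi\delta$ and $|\mathsf T_j(z)|\le\cosh(j\operatorname{Im}\vartheta)\le\mathrm e^{\pi j^2\delta}$. It follows that

$$|\mathsf T_k(z)|^M\le\mathrm e^\pi,\qquad|\Phi_r(z)|\le C\eta^{-2}\big(1+|1-z|/\delta\big)^{-1}.$$

For $2\le y\le1/\delta$ we have $\chi(y)\ge y/7$, and so $|1-z|\ge\delta y/14$. Therefore $|P(z)|\le C\eta^{-8}(1+y)^{-2}$ on the whole domain of integration.

For fixed $(y,w)$ we have $\vartheta^2/\delta\to2\zeta$, and also $Mk^2\delta\to1$. Consequently

$$\mathsf T_k(z)^M=\cos^M(k\vartheta)\to\mathrm e^{-\zeta},\qquad\Phi_r(z)\to\Psi(\eta^2\zeta),$$

where $\Psi(x)=(1-\cos\sqrt{2x})/x$. Dominated convergence gives

$$\mathcal L(P)\longrightarrow I_\eta:=\int_0^\infty\frac{y^{\sigma-1}}{2\pi\mathrm i}\int_{\mathcal H}\mathrm e^ww^{-\sigma}(\zeta-\sigma)^2\mathrm e^{-\zeta}\,\Psi(\eta^2\zeta)^4\,\mathrm dw\,\mathrm dy.$$

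The entire function Ψ is bounded on Σ and $\Psi(0)=1$. So $I_\eta\to I_0$ as $\eta\downarrow0$.

To evaluate $I_0$, note that for $s>0$

$$\varphi(s):=\int_0^\infty\frac{y^{\sigma-1}}{2\pi\mathrm i}\int_{\mathcal H}\mathrm e^ww^{-\sigma}\mathrm e^{-s\zeta}\,\mathrm dw\,\mathrm dy=\frac{\mathrm e^s}{\Gamma(\sigma+s)}\int_0^\infty y^{\sigma+s-1}\mathrm e^{-sy}\,\mathrm dy=\mathrm e^ss^{-\sigma-s}.$$

Thus

$$I_0=\varphi''(1)+2\sigma\varphi'(1)+\sigma^2\varphi(1)=-\mathrm e(1-\sigma)<0.$$

For η small enough $I_\eta<0$, and this contradicts (A.3). □

## Appendix B. The lower bound in Theorem 3

Put $\varepsilon=p-1=(1-a)/a$ and $\gamma=\sigma/8$. We assume throughout that $\varepsilon>0$ is smaller than a constant depending on σ. In particular, $p\le2$, $\kappa\le1$ and $6\gamma\le\beta\le\sigma$.

We first approximate $f$ very closely by a mixture of exponentials. We then remove the error exactly, by moving a small amount of mass along rays.

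**Lemma 6.** *There are constants $c_0\in(0,1]$ and $c_1>0$, depending only on σ, with the following property. Let $n=\lfloor c_0\varepsilon^{-1/2}\rfloor$ and $L=n/8$. Then there is a function $\tilde f(x)=\int_{1/2}^\infty\mathrm e^{-tx}\omega(t)\,\mathrm dt$, with $\omega\ge0$, such that*

$$|\log(\tilde f/f)|\le\mathrm e^{-n}\ \text{ on }(0,L],\qquad\omega(t)\ge4c_1t^{2\gamma-1}\ \text{ for }t>7.$$

**Proof.** Let $f_0(x)=x^{2\gamma}f(x)$, $\beta_0=\beta-2\gamma\ge4\gamma$ and $b=p\varepsilon/\Gamma(1-\varepsilon)\le2\varepsilon$. Then

$$-(\log f_0)'(x)=\frac{\beta_0}x+b\int_0^\infty(1-\mathrm e^{-tx})\,t^{-1-\varepsilon}\,\mathrm dt.$$

Let $P$ be a polynomial of degree at most $n$ with $P(0)=0$. Markov's inequality on $[0,1]$ states that $\|P'\|_\infty\le2n^2\|P\|_\infty$; see [3]. It gives $|P(t)|\le2n^2t\|P\|_\infty$. It also gives $\|P\|_\infty\le8n^2\|P\|_1$, because $|P|\ge\|P\|_\infty/2$ on an interval of length $1/(4n^2)$. Splitting the integral at $n^{-2}$ and using $n^{2\varepsilon}\le2$,

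$$b\int_0^1|P(t)|\,t^{-1-\varepsilon}\,\mathrm dt\le b\,n^{2\varepsilon}\big(4\|P\|_\infty+n^2\|P\|_1\big)\le132\,c_0^2\,\|P\|_1.$$

Choose $c_0$ with $132c_0^2\le\gamma$. By the Hahn–Banach theorem there is a function $u$ on $(0,1)$ with $|u|\le\gamma$ such that

$$\int_0^1P(t)u(t)\,\mathrm dt=b\int_0^1P(t)\,t^{-1-\varepsilon}\,\mathrm dt$$

for all such $P$. By Taylor's formula in $t$, the function

$$E(x)=\int_0^1(1-\mathrm e^{-tx})\big(u(t)-bt^{-1-\varepsilon}\big)\,\mathrm dt$$

satisfies $|E(x)|\le x^{n+1}/(n+1)!$.

Set $\tilde f_0(x)=f_0(x)\exp\{-\int_0^xE\}$. For $x\le L$,

$$|\log(\tilde f_0/f_0)(x)|\le\frac{x^{n+2}}{(n+2)!}\le(\mathrm e/8)^{n+2}\le\mathrm e^{-n}.$$

Moreover,

$$-(\log\tilde f_0)'(x)=\frac b\varepsilon+\int_0^1u(t)\,\mathrm dt+\int_0^\infty\mathrm e^{-tx}\big(\beta_0-u(t)\mathbb 1_{t<1}-bt^{-1-\varepsilon}\mathbb 1_{t>1}\big)\,\mathrm dt.$$

For small ε, the constant term is at least $1/2$ and the last integrand is non-negative. A positive function $F$ is completely monotone whenever $-(\log F)'$ is, as one sees by differentiating $-F'=-(\log F)'F$ repeatedly. Apply this to $\mathrm e^{x/2}\tilde f_0(x)$. By Bernstein's theorem [7], $\tilde f_0$ is the Laplace transform of a measure $\omega_0$ on $[1/2,\infty)$.

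Since $\tilde f_0(1)\le1$ and $\tilde f_0(2)\ge\mathrm e^{-6}$,

$$\omega_0([0,7])\ge\tilde f_0(2)-\mathrm e^{-7}\tilde f_0(1)\ge\mathrm e^{-7}.$$

Finally, $\tilde f(x)=x^{-2\gamma}\tilde f_0(x)$ is the Laplace transform of

$$\omega(t)=\frac1{\Gamma(2\gamma)}\int_{s<t}(t-s)^{2\gamma-1}\omega_0(\mathrm ds),$$

and $\omega(t)\ge\mathrm e^{-7}t^{2\gamma-1}/\Gamma(2\gamma)$ for $t>7$. □

With $L\ge1$ as in Lemma 6, define

$$k(x)=\mathrm e^{-x}\mathbb 1_{x\le L},\qquad Kv(x)=\int_0^\infty k(tx)\,v(t)\,\frac{\mathrm dt}t.$$

The next lemma shows that a mixture of exponentials can be thinned, at the price of a small remainder of the form $Kv$.

**Lemma 7.** *Let $g(x)=\int\mathrm e^{-tx}\omega(\mathrm dt)$ be integrable, where ω is a non-zero measure on $[1/2,\infty)$. Let $0\le h\le g$, and suppose that*

$$\eta_t:=\int_0^\infty t\mathrm e^{-tx}\Big(1-\frac{h(x)}{g(x)}\Big)\mathrm dx\le\eta\le\frac1{2d}\qquad\text{for all }t\ge1/2.$$

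*Then for each $t_0\in[1,7]$ there is a function $v$ such that $h+Kv\in\mathscr C_d$ and*

$$0\le v(t)\le C\|g\|_1\,d^3\eta^{\gamma/2}\,t^\gamma\,\mathbb 1_{t>t_0}.$$

**Proof.** Let $E_t$ be the law of $W/t$. The measure

$$m=\int E_t\,(1-\eta_t)^{1-d}\,t^{-1}\,\omega(\mathrm dt)$$

is balanced, and $(1-\eta_t)^{1-d}\le2$. Write $m=m_1+m_2$, where $m_1$ has density $\prod_i(h/g)(x_i)$ with respect to $m$. Integrating out $d-1$ coordinates shows that each marginal of $m_1$ has density exactly $h$.

We replace $m_2$ by the measure $m_3$ defined by

$$\int\phi\,\mathrm dm_3=c_*\int m_2(\mathrm dx)\,|x|^\kappa\int_1^2\mathrm ds\int_0^\infty k(z)\,\phi\Big(\frac{z\,x}{t_0s|x|}\Big)\mathrm dz,$$

where $c_*^{-1}=\int_1^2(t_0s)^{-\kappa}\mathrm ds\int_0^\infty z^\kappa k(z)\,\mathrm dz$, so that $c_*\le C$. The measures $m_2$ and $m_3$ give the same integral to every $H\in\mathscr H_\kappa$. Hence $m_1+m_3$ is balanced. It is also invariant under permutations of the coordinates.

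Put $R(x)=|x|/x_1\ge1$. The substitution $t=t_0sR$ shows that the first marginal of $m_3$ has density $Kv$, where

$$v(t)=c_*\int|x|^\kappa\frac{t^2}{t_0R}\,\mathbb 1_{t_0R<t<2t_0R}\,\mathrm dm_2\le C\,t^\gamma\,\mathbb 1_{t>t_0}\int|x|^\kappa R^{1-\gamma}\,\mathrm dm_2.$$

It remains to bound the last integral. The variable $\Delta_t=1-\prod_i(h/g)(W_i/t)$ lies in $[0,1]$ and has mean at most $d\eta$. The variables $|W|$ and $R(W)$ are independent, and $1/R(W)$ is beta with parameters $(1,d-1)$, so its density is at most $d$. Let $q=1/(1-\gamma/2)$, so that $q(1-\gamma)<1$. By Hölder's inequality,

$$\mathbb E\big[|W|^\kappa R(W)^{1-\gamma}\Delta_t\big]\le\big\||W|^\kappa\big\|_q\,\big\|R(W)^{1-\gamma}\big\|_q\,(d\eta)^{\gamma/2}\le Cd^3\eta^{\gamma/2}.$$

Integrate this against $2t^{-1-\kappa}\omega(\mathrm dt)$, whose total mass is at most $4\|g\|_1$. □

We also need a family of functions in $\mathscr C_d$ that can absorb the remainder. Let

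$$v_*(t)=c_1t^{2\gamma}\,\mathbb 1_{t>7}.$$

**Lemma 8.** *If ε is small enough and $2\le d\le\mathrm e^{\gamma L/150}$, then $Kv\in\mathscr C_d$ for every measurable $v$ with $v_*/2\le v\le v_*$.*

**Proof.** Apply Lemma 7 with $g(x)=\mathrm e^{-x}$, $h=k$, $t_0=1$ and $\eta=\mathrm e^{-L/2}$. As $\varepsilon\to0$ we have $L\to\infty$ and $d^3\eta^{\gamma/2}\to0$. So for small ε there is $v_0$ such that

$$k+Kv_0\in\mathscr C_d,\qquad0\le v_0(t)\le\frac\gamma4\,t^\gamma\,\mathbb 1_{t>1}.$$

Consider functions $u$ that vanish on $(0,7]$, with the norm $\sup_{t>7}|u(t)|/v_*(t)$. On this space the operator

$$Nu(r)=\int_1^\infty u(r/t)\,v_0(t)\,\frac{\mathrm dt}t$$

has norm at most $(\gamma/4)\int_1^\infty t^{-\gamma-1}\mathrm dt=1/4$. Hence the equation $u+Nu=v$ has a solution of norm at most $4/3$. This solution is non-negative, since $u=v-Nu\ge(\frac12-\frac13)v_*$. Therefore

$$Kv(x)=\int_7^\infty(k+Kv_0)(sx)\,u(s)\,\frac{\mathrm ds}s$$

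is a scale mixture of an element of $\mathscr C_d$. It is integrable and has bounded support, so it belongs to $\mathscr C_d$. □

**Proof of the lower bound.** Let ε be small and $2\le d\le\mathrm e^{\gamma L/150}$. Put $g_*(x)=\int\mathrm e^{-tx}v_*(t)\,\mathrm dt/t$, and define

$$h=f-Kv_*,\qquad g(x)=(1+2\mathrm e^{-n})\tilde f(x)-g_*(x)+\mathrm e^{-L/2}\big\{g_*(x/2)+\mathrm e^{-x/2}\big\}.$$

We check the hypotheses of Lemma 7.

By Lemma 6, $g$ is the Laplace transform of a positive measure on $[1/2,\infty)$. Also $\|g\|_1\le C$, because $g_*\le\tilde f/4$, $\tilde f\le2f$ on $(0,1]$, and $\tilde f(x)\le\tilde f(1)\mathrm e^{-(x-1)/2}$ for $x\ge1$.

The function $Kv_*$ vanishes outside $(0,L]$, and on that interval $Kv_*\le g_*\le\tilde f/4\le f/2$. Hence $h\ge f/2$ everywhere. Next,

$$g-h=\big[(1+2\mathrm e^{-n})\tilde f-f+\mathrm e^{-L/2}\mathrm e^{-x/2}\big]+\big[Kv_*-g_*+\mathrm e^{-L/2}g_*(x/2)\big].$$

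The first bracket is non-negative for $x\le L$ by Lemma 6, and for $x>L$ because $f(x)\le\mathrm e^{-x}$ there. The second is non-negative because $\mathrm e^{-y}-k(y)\le\mathrm e^{-L/2}\mathrm e^{-y/2}$ for all $y>0$. Thus $0\le h\le g$.

On $(0,L]$ we have $f(x)\ge x^{-\beta}\mathrm e^{-2x}$, since $L^\varepsilon\le2$. Furthermore $g_*(x/2)\le Cx^{-2\gamma}$ and $x^\beta(1+x^{-2\gamma})\le2\mathrm e^x$. Using $Kv_*\le g_*$, we obtain for $x\le L/12$

$$1-\frac hg\le\frac{2(g-h)}f\le C\mathrm e^{-n}+C\mathrm e^{3x-L/2}\le C\mathrm e^{-L/4}.$$

Consequently, for all $t\ge1/2$,

$$\eta_t\le C\mathrm e^{-L/4}+\mathrm e^{-L/24}\le2\mathrm e^{-L/24}=:\eta .$$

The restriction on $d$ ensures that $d^3\eta^{\gamma/2}\to0$ as $\varepsilon\to0$. So for small ε, Lemma 7 with $t_0=7$ provides $v$ with $0\le v\le v_*/2$ and $h+Kv\in\mathscr C_d$. By Lemma 8, $K(v_*-v)\in\mathscr C_d$. Adding the two,

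$$f=(h+Kv)+K(v_*-v)\in\mathscr C_d .$$

By Lemma 4, $D(\sigma,\lambda)\ge\lfloor\mathrm e^{\gamma L/150}\rfloor$. Since $L$ is of order $(1-a)^{-1/2}$, this is the required bound for $a_0\le a<1$, where $a_0<1$ depends only on σ. For $1-\sigma\le a<a_0$ the bound follows from $D(\sigma,\lambda)\ge2$, after decreasing $c_\sigma$. □
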